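# Root-n Estimation and Inference for Sharp Bounds on Within-Participant Win Probabilities with Arbitrarily Many Visits

Claude

*Autonomous unpublished manuscript*

## Abstract

A patient followed on an ordinal scale would like to know at how many visits treatment would leave them better off than the alternative. These within-participant win probabilities are not identified, but dependence among repeated outcomes restricts them and can nearly determine their average. Their sharp identified set is given by optimal transport between laws on $K^T$ trajectories, where $K$ counts categories and $T$ counts visits. We study when this set can be learned. With unrestricted serial dependence, constant accuracy requires a sample size exponential in $T$. If each arm follows a Markov chain within covariate strata, the whole set can be estimated at the optimal rate $n^{-1/2}$, with a constant that does not depend on $T$. No mixing, stationarity, or lower bound on transition probabilities is needed, and the joint law of the two potential trajectories is unrestricted. This follows from a general theorem: the maximum likelihood estimate of any time-inhomogeneous $K$-state Markov chain, computed from $n$ trajectories of any length, is within $O(K^{11/4}n^{-1/2})$ of the truth in Ornstein's distance. The same analysis yields an algorithm that approximates each bound to any fixed accuracy in $O(T^2)$ operations. It also shows that doubly robust confidence limits, which are valid without the Markov assumption, approach the sharp bounds at a rate free of $T$ when it holds.

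**Keywords:** Causal inference; longitudinal ordinal outcomes; Markov chain; optimal transport; partial identification; win probability.

## 1 Introduction

A patient admitted with an acute illness may spend the next month at home, on a ward, or on a ventilator, or may die. When two treatments are available, the patient's question is personal: on how many of those days would I be in a better state under one than under the other? The usual win probability compares a treated participant with a different control participant, and it can favor a treatment that harms most of those who receive it (Hand, 1992; Fay et al., 2018). Liu et al. (2026) develop doubly robust inference for the trajectory of such between-participant comparisons. They also show, by a three-category example, that the within-participant comparison is not identified. This raises the question studied here. What do repeated outcomes reveal about within-participant benefit, and how many participants are needed to learn it when the number of visits is large?

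Earlier work approaches this question from several directions. For one ordinal assessment, sharp bounds are available in closed form (Lu et al., 2018, 2020), and Mandel and Rodan (2026) examine whether positive dependence narrows them. Even and Josse (2025) propose an identified comparison between participants with equal covariates. Patel et al. (2026) accumulate between-participant wins over time. More generally, sharp bounds on joint features of potential outcomes are optimal transport values. Empirical transport values converge at the parametric rate on a fixed finite space (Sommerfeld and Munk, 2018), but slowly in high dimension (Niles-Weed and Rigollet, 2022). Ji et al. (2023) use transport duality to obtain confidence limits that remain valid under a wrong outcome model. How close those limits are to the sharp bounds depends on how well the outcome law is estimated.

The closest results concern transport between stochastic processes. The natural metric is Ornstein's (1973) distance, the smallest expected fraction of visits at which two coupled trajectories disagree. Ornstein and Weiss (1990) establish consistent estimation in this distance for a fixed stationary Bernoulli process. Marton (1996) bounds the distance by relative entropy for chains whose transitions contract uniformly. Backhoff et al. (2022) obtain rates in an adapted transport distance at a fixed horizon, and O'Connor et al. (2022) compute transport between stationary chains over a restricted class of couplings. Markov models are already used for longitudinal ordinal outcomes (Rohde et al., 2024). In that setting, however, death is absorbing, transition probabilities change during the illness, and one-step contraction disappears as visits become more frequent. To our knowledge, no previous estimation rate or approximation algorithm is uniform over such chains and over their length.

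We obtain four results. First, without a restriction on serial dependence, the sharp bounds cannot be learned from fewer than exponentially many participants. Second, and centrally, a Markov law is determined in Ornstein's distance by its three-visit marginals, with a stability constant that depends only on the number of states. The ordinary maximum likelihood estimator therefore attains the root-$n$ rate for every $T$, and so does the estimated identified set. Third, each sharp bound can be approximated in time quadratic in $T$, although it optimizes over all couplings of two exponentially large laws. Fourth, the stability theorem controls the slack of doubly robust confidence limits in observational studies.

Section 2 introduces the estimands and their identified set. Section 3 treats estimation and computation, Section 4 treats inference, and Section 5 describes limitations and open problems. All proofs are in the appendices.

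## 2 Target estimands and identification

We observe $n$ independent copies of $O=(X,A,Y)$. Here $X$ contains baseline covariates, $A\in\{0,1\}$ is treatment, and $Y=(Y_1,\ldots,Y_T)$ takes values in $\mathcal Y=\{1,\ldots,K\}^T$, with $K\ge2$ and higher categories preferred. Write $Y^a$ for the potential trajectory under treatment $a$, and let
$$
w(k,\ell)=I(k>\ell)+\tfrac12I(k=\ell).
$$
The within-participant win probabilities are
$$
\theta_t=\mathbb E\,w(Y^1_t,Y^0_t),\qquad t=1,\ldots,T.
$$
Fix weights $\omega_t\ge0$ that sum to one. The summary $\sum_t\omega_t\theta_t$ is the expected weighted fraction of follow-up during which a participant is better off under treatment, counting ties as one half.

**Assumption 1 (Identification).**

(i) $Y=Y^A$.

(ii) $(Y^0,Y^1)\perp A\mid X$.

(iii) The propensity $\pi(x)=\mathbb P(A=1\mid X=x)$ lies in $[c,1-c]$ for some $c>0$.

Let $\mu_a(\cdot\mid x)$ be the law of $Y$ given $A=a$ and $X=x$. For $\lambda\in\mathbb R^T$ and laws $\alpha,\beta$ on $\mathcal Y$, define
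$$
W_\lambda(y,y')=\sum_t\lambda_tw(y_t,y'_t),\qquad
\mathrm{OT}_\lambda(\alpha,\beta)=\max_\gamma\mathbb E_\gamma W_\lambda ,
$$
where $\gamma$ ranges over all couplings of $\alpha$ and $\beta$.

**Proposition 1 (Identified set).** *Under Assumption 1, the set $\Theta$ of vectors $(\theta_1,\ldots,\theta_T)$ compatible with the observed law is compact and convex, with support function*
$$
U(\lambda)=\max_{\theta\in\Theta}\lambda^\top\theta=\mathbb E\,\mathrm{OT}_\lambda\{\mu_1(\cdot\mid X),\mu_0(\cdot\mid X)\}.
$$
*In particular, the sharp interval for the weighted summary is $[-U(-\omega),U(\omega)]$.*

This is the standard transport characterization, and Appendix A gives its short proof.

The set $\Theta$ can be far more informative than separate bounds at each visit. Take $K=3$, equal weights, no covariates, and outcomes that are uniform at every visit in both arms. Each $\theta_t$ then has sharp bounds $[1/3,2/3]$.

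- If visits are independent in both arms, the summary also ranges over $[1/3,2/3]$.
- If visits are independent under control but constant under treatment, the summary lies within $T^{-1/2}$ of $1/2$. Indeed, the three averages $T^{-1}\sum_tw(k,Y^0_t)$, $k=1,2,3$, each have variance at most $1/(4T)$, however the arms are coupled.

The two populations have the same between-participant win probability at every visit.

## 3 Estimation

For laws $\alpha,\beta$ on $\mathcal Y$, define the weighted Ornstein distance
$$
d_\omega(\alpha,\beta)=\min_\gamma\sum_t\omega_t\,\gamma(y_t\ne y'_t).
$$
We measure error in the identified set by the Hausdorff distance $\mathrm{Haus}_\omega$ for the seminorm $\|\theta\|_\omega=\sum_t\omega_t|\theta_t|$. It dominates the error in $U(\lambda)$ simultaneously for all $\lambda$ with $|\lambda_t|\le\omega_t$.

### 3.1 Unrestricted serial dependence

**Proposition 2 (Exponential sample size).** *Let $K=3$, $\omega_t=1/T$, and $\pi=1/2$, with no covariates. If $n\le e^{T/1000}$, every sequence of estimators satisfies*
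$$
\liminf_{T\to\infty}\ \sup_{\mu_0,\mu_1}\mathbb P\{|\widehat U-U(\omega)|\ge1/36\}\ge1/2 .
$$

The proof, in Appendix B.1, is a random-support argument of the kind used for Wasserstein distances by Niles-Weed and Rigollet (2022). It also shows that substituting the empirical laws of the trajectories is unsafe. For independent uniform visits and such sample sizes, that estimate is at most $5/9$ with probability tending to one, while the sharp upper bound is $2/3$.

### 3.2 Markov trajectories

Call a law on $\mathcal Y$ *Markov* if it is the law of a first-order chain with arbitrary initial distribution and arbitrary visit-specific transition matrices. For a set $\tau$ of visits, let $\mu_\tau$ be the corresponding marginal of $\mu$. For $\nu\ll\mu$, write
$$
\chi(\nu,\mu)=\|d\nu/d\mu-1\|_{L_2(\mu)}.
$$

**Theorem 1 (Stability of Markov laws).** *Fix $\omega$ and a Markov law $\mu$. There are sets $\tau_1,\ldots,\tau_T$ of at most three visits each, depending only on $\omega$, and numbers $\kappa_m\ge0$, depending only on $(\omega,\mu)$, such that*
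$$
\sum_{m=1}^T\kappa_m\le143K^{5/4}
$$
*and every Markov law $\nu\ll\mu$ satisfies*
$$
d_\omega(\mu,\nu)\le\sum_{m=1}^T\kappa_m\,\chi(\nu_{\tau_m},\mu_{\tau_m}).
$$

The proof is in Appendix B.2. We generate a trajectory by repeated bisection, drawing the middle visit of an interval given its endpoints. An error in such a draw matters only to the extent that the middle visit influences the rest of the interval. Bounding this influence by one would cost a constant at every time scale, and hence a factor $\log T$. The main step shows that a $K$-state chain has substantial influence at only boundedly many scales, on average over follow-up. This comes from submultiplicativity of products of canonical correlations.

Given $n$ trajectories, let $N_t(i)$ count those in state $i$ at visit $t$, and let $N_t(i,j)$ count those that then move to $j$. The *empirical Markov chain* $\widehat\mu$ has initial law $N_1(\cdot)/n$ and transition probabilities $N_t(i,j)/N_t(i)$. It never enters a state with $N_t(i)=0$. This is the maximum likelihood estimator of Anderson and Goodman (1957), and the discrete-time form of the estimator of Aalen and Johansen (1978).

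**Assumption 2 (Markov arms).** The covariate $X$ takes $S$ values, and each $\mu_a(\cdot\mid x)$ is Markov.

Assumption 2 concerns only observable laws. It places no restriction on the coupling of $Y^1$ and $Y^0$, so Proposition 1 applies unchanged. Let $\widehat\Theta$ be the set in Proposition 1 computed from the empirical law of $X$ and the empirical Markov chain in each arm and stratum. Any Markov law may be used in an empty cell.

**Theorem 2 (Root-n estimation for every number of visits).** *The following hold for all $n$, $T$, and $\omega$.*

(i) **Trajectory law.** *For $n$ independent trajectories from any Markov law $\mu$,*
$$
\{\mathbb E\,d_\omega(\widehat\mu,\mu)^2\}^{1/2}\le\frac{143K^{11/4}}{\sqrt n}.
$$

(ii) **Identified set.** *Under Assumptions 1 and 2,*
$$
\mathbb E\,\mathrm{Haus}_\omega(\widehat\Theta,\Theta)\le406K^{11/4}\sqrt{\frac S{cn}}.
$$

(iii) **Optimality.** *No estimator of $\Theta$, or of $U(\omega)$, improves on the order $n^{-1/2}$ in the worst case.*

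The proof is in Appendix B.3.

The model has about $TK^2$ parameters per cell, and $T$ may exceed $n$ by any amount. The theorem allows absorbing states, rare states, and transitions too rare to appear in the sample. For a chain of order $r$, apply it to windows of $r$ consecutive visits, which replaces $K$ by $K^r$.

Part (i) is not specific to win probabilities. It gives one root-$n$ bound for the means of all trajectory summaries that are Lipschitz in the weighted Hamming distance.

### 3.3 Computation

Computing $\mathrm{OT}_\lambda$ directly requires a linear program with $K^{2T}$ variables. The bisection used for Theorem 1 also gives an approximation scheme.

**Theorem 3 (Approximation in quadratic time).** *Fix $K$ and $\delta>0$. Given two Markov laws through their initial distributions and transition matrices, and $\lambda$ with $\sum_t|\lambda_t|\le1$, a deterministic algorithm computes $\mathrm{OT}_\lambda$ to within $\delta$ in at most $C_{K,\delta}T^2$ arithmetic operations. The same holds when $w$ is replaced by any score with values in $[0,1]$.*

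Appendix C gives the algorithm and proof. The algorithm couples the two arms optimally over several consecutive levels of the bisection at a time, and joins these blocks by dynamic programming. Taking the score $I(k\ne\ell)$ and $\lambda=-\omega$ gives an approximation scheme for Ornstein's distance between arbitrary finite-state Markov chains.

## 4 Inference under nuisance-model misspecification

We now allow general covariates and drop Assumption 2. The construction is the dual bound of Ji et al. (2023). The new conclusion is that its slack does not grow with the number of visits.

Fix $\lambda$ with $|\lambda_t|\le\omega_t$. Suppose an independent training sample provides a propensity estimate $\widehat\pi\in[\varepsilon,1-\varepsilon]$ and fitted laws $\widehat\mu_a(\cdot\mid x)$. Put $\widehat\pi_1=\widehat\pi$ and $\widehat\pi_0=1-\widehat\pi$, and define $\pi_1,\pi_0$ likewise. For each $x$, let $f_1(x,\cdot)$ and $f_0(x,\cdot)$ be the optimal dual potentials of Lemma A(c) for the fitted pair of laws. Let $\widehat m_a(x)$ be the mean of $f_a(x,\cdot)$ under $\widehat\mu_a(\cdot\mid x)$. Define
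$$
\widehat U=\frac1n\sum_{i=1}^n\sum_{a=0}^1\left[\widehat m_a(X_i)+\frac{I(A_i=a)}{\widehat\pi_a(X_i)}\{f_a(X_i,Y_i)-\widehat m_a(X_i)\}\right],
$$
and let $\widehat\sigma^2$ be the sample variance of its $n$ summands. The nuisance errors are
$$
a_n=\|\widehat\pi-\pi\|_{L_2(P_X)},\qquad
b_n=\sum_a\big\|d_\omega\{\widehat\mu_a(\cdot\mid X),\mu_a(\cdot\mid X)\}\big\|_{L_2(P_X)}.
$$

**Proposition 3 (Validity and sharpness).** *Suppose Assumption 1 holds. Let $K,c,\varepsilon$ be fixed, and let $T$ vary arbitrarily with $n$.*

(i) **Validity.** *Suppose $a_nb_n=o_p(n^{-1/2})$, and the variance of a summand given the training sample is bounded away from zero with probability tending to one. Then*
$$
\liminf_n\mathbb P\{U(\lambda)\le\widehat U+z_{1-\alpha}\widehat\sigma/\sqrt n\}\ge1-\alpha .
$$

(ii) **Sharpness.** *The confidence limit differs from $U(\lambda)$ by $O_p(n^{-1/2}+b_n)$.*

(iii) **Markov outcome models.** *If the true and fitted conditional laws are Markov and $\mu_a(\cdot\mid x)\ll\widehat\mu_a(\cdot\mid x)$, then*
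$$
b_n\le143K^{5/4}\sum_a\Big\|\max_m\chi\{\mu_{a,\tau_m}(\cdot\mid X),\widehat\mu_{a,\tau_m}(\cdot\mid X)\}\Big\|_{L_2(P_X)}.
$$
*Under Assumption 2 with $S$ fixed, empirical Markov chains fitted to a training sample of size proportional to $n$ give $b_n=O_p(n^{-1/2})$.*

The proof is in Appendix D.

In a randomized trial with known propensity, $a_n=0$. The limit is then valid whatever the serial dependence, although by Proposition 2 no procedure can be sharp in that generality. When Assumption 2 holds, the limit based on empirical Markov chains is within $O_p(n^{-1/2})$ of the sharp bound for every $T$. With general covariates, a Markov outcome model needs to be accurate only for three visits at a time.

## 5 Discussion

Repeated outcomes contain information about within-participant benefit that is lost when visits are analyzed separately. Without further structure, learning the resulting sharp bounds requires exponentially many participants. A Markov restriction within each arm removes the dependence on the number of visits entirely, and it does so without any assumption linking the two potential trajectories.

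The results have several limitations. They are rate statements with large constants, and we report no simulations. We do not claim that the exponent of $K$ is optimal. The constant in Theorem 3 is doubly exponential in a polynomial of $K/\delta$, so the theorem establishes tractability at fixed accuracy and does not yet give practical software. The algorithm also does not return the dual potentials used in Section 4. With continuous covariates, the slack of the confidence limit is bounded only to first order in the outcome-model error.

Open problems include the optimal dependence on $K$, an approximation scheme polynomial in $1/\delta$, and the treatment of informative dropout and time-varying treatment.

## Appendices

Call $f$ *Lipschitz* if $|f(y)-f(y')|\le\sum_t\omega_tI(y_t\ne y'_t)$. We write $\mathrm{TV}$ for total variation distance.

## A Identification of the target

### A.1 Proof of Proposition 1

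Under Assumption 1, $Y^a$ given $X$ has law $\mu_a(\cdot\mid X)$. The conditional law of $(Y^1,Y^0)$ is therefore a coupling of these two laws. Conversely, take any measurable family of such couplings and draw $A$ independently of $(Y^1,Y^0)$ given $X$. This satisfies Assumption 1 and reproduces the observed law.

The set of such families is convex and weak-star compact in $L_\infty(P_X)^{\mathcal Y\times\mathcal Y}$, and $\theta$ is a continuous linear function on it. To maximize $\lambda^\top\theta$, solve the transport problem at each $x$. Choosing the first optimal basis in a fixed ordering makes the solution measurable. $\square$

### A.2 Transport facts

**Lemma A.** *Let $|\lambda_t|\le\omega_t$. The following hold on the full set of visits and on any subset.*

(a) *$d_\omega(\alpha,\beta)$ is the supremum of $\mathbb E_\alpha f-\mathbb E_\beta f$ over Lipschitz $f$.*

(b) *For every coupling of $(\alpha,\beta)$ there is a coupling of $(\alpha',\beta')$ whose vector of expected win scores differs by at most $d_\omega(\alpha,\alpha')+d_\omega(\beta,\beta')$ in $\|\cdot\|_\omega$. The same bound applies to $|\mathrm{OT}_\lambda(\alpha,\beta)-\mathrm{OT}_\lambda(\alpha',\beta')|$.*

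(c) *There are Lipschitz $f_1,f_0$ such that $W_\lambda(y,y')\le f_1(y)+f_0(y')$ for all $y,y'$, and $\mathbb E_\alpha f_1+\mathbb E_\beta f_0=\mathrm{OT}_\lambda(\alpha,\beta)$. They can be chosen measurably in $(\alpha,\beta)$.*

*Proof.* Part (a) is Kantorovich–Rubinstein duality. For (b), glue the given coupling to optimal couplings of $(\alpha,\alpha')$ and $(\beta,\beta')$, and use
$$
|w(k,\ell)-w(k',\ell')|\le I(k\ne k')+I(\ell\ne\ell').
$$

For (c), the dual polyhedron does not depend on $(\alpha,\beta)$. It has finitely many vertices once the additive constant is fixed, and we take the first optimal one. Replace $f_1(y)$ by $\max_{y'}\{W_\lambda(y,y')-f_0(y')\}$, and then replace $f_0(y')$ by $\max_y\{W_\lambda(y,y')-f_1(y)\}$. These steps preserve feasibility, increase neither function, and make both Lipschitz. $\square$

## B Estimation

### B.1 Proof of Proposition 2

Let $M=\lceil e^{T/400}\rceil$. Draw $M$ independent uniform words from $\{1,2,3\}^T$, and let $\mu_0$ be uniform on this list. We consider two priors for $\mu_1$.

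Under the first, $\mu_1$ is uniform on an independent list of the same kind. Two independent uniform words have expected score $1/2$. By Hoeffding's inequality, all $M^2$ pairs have $W_\omega\le10/18$ except with probability at most $M^2e^{-T/162}\to0$. Hence $U(\omega)\le10/18$ with probability tending to one.

Under the second, $\mu_1$ is uniform on the words of $\mu_0$ after the shift $1\mapsto2\mapsto3\mapsto1$ is applied at every visit. Pairing each word with its shift gives an average of $MT$ independent Bernoulli$(2/3)$ variables. Hence $U(\omega)\ge11/18$ with probability tending to one.

Each participant selects a uniform index in the list. Given distinct indices, the observed words are independent and uniform under both priors. The two data distributions therefore differ in total variation by at most $n^2/M\to0$. An estimator with error below $1/36$ would distinguish the priors, which proves the claim. $\square$

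### B.2 Proof of Theorem 1

Add visits $0$ and $T+1$, at which the state is always 1. We build a binary tree of intervals $I=(s,u)$ with root $(0,T+1)$, and write $I^\circ=\{s+1,\ldots,u-1\}$.

If $I^\circ$ is empty, $I$ is a leaf. Otherwise choose a split point $m\in I^\circ$ with at most half the $\omega$-weight of $I^\circ$ on each side. The children of $I$ are $(s,m)$ and $(m,u)$. Every visit is the split point of exactly one node, and we set $\tau_m=\{s,m,u\}$, omitting the two added visits.

Put $p(I)=2^{-\mathrm{depth}(I)}$. Then $\sum_{t\in I^\circ}\omega_t\le p(I)$. Probabilities and expectations below are under $\mu$ unless indicated.

**Step 1: Variation of canonical correlations across scales.**

For $s<u$, let $M_{s,u}$ be the $K\times K$ matrix with entries
$$
\frac{\mu(Y_s=i,Y_u=j)}{\{\mu(Y_s=i)\mu(Y_u=j)\}^{1/2}},
$$
where $0/0=0$. It represents conditional expectation in orthonormal bases, so it is a contraction. The Markov property gives $M_{s,u}=M_{s,t}M_{t,u}$ for $s<t<u$.

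Let $\rho_1\ge\cdots\ge\rho_K$ be its singular values, and set
$$
G(s,u)=\sum_k\rho_k^2=\sum_j\frac{\mathbb E\{\mu(Y_u=j\mid Y_s)^2\}}{\mu(Y_u=j)}.
$$
Multiplying by a contraction cannot increase any singular value. Thus each $\rho_k$, and also $G$, is nondecreasing as the interval shrinks. For a node $J$ other than the root, let $\Delta(J)=G(J)-G(\text{parent of }J)\ge0$. We claim that
$$
\sum_{J\ne\mathrm{root}}p(J)\,\Delta(J)^{1/4}\le25K^{5/4}. \tag{1}
$$

Define $g_k(I)=\{\prod_{i\le k}\rho_i(I)^2\}^{1/k}\in[0,1]$. Horn's (1950) inequality states that
$$
\prod_{i\le k}\rho_i(AB)\le\prod_{i\le k}\rho_i(A)\rho_i(B).
$$
So if $g_k$ has value $g$ at a node and values $a,b$ at its children, then $g\le ab$. Let $\Phi(x)=x^{1/4}-(1-x)^{1/4}$. We show that
$$
\frac{(a-g)^{1/4}+(b-g)^{1/4}}2\le12.5\left\{\frac{\Phi(a)+\Phi(b)}2-\Phi(g)\right\}. \tag{2}
$$
Both $x^{1/4}$ and $-(1-x)^{1/4}$ are increasing, and $a,b\ge g$. We may therefore discard the contribution of either one to the right side.

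*Case $g\le1/2$.* Put $h=(a^{1/4}+b^{1/4})/2$. Then $h\ge(ab)^{1/8}\ge g^{1/8}$, so $g^{1/4}\le2^{-1/8}h$. The braces in (2) are at least $(1-2^{-1/8})h\ge0.08h$, and the left side is at most $h$.

*Case $g>1/2$.* Here $1-(a+b)/2\le1-\sqrt g\le(1-g)/1.7$. By concavity, the average of $(1-a)^{1/4}$ and $(1-b)^{1/4}$ is at most $0.88(1-g)^{1/4}$. The braces are at least $0.12(1-g)^{1/4}$, and the left side is at most $(1-g)^{1/4}$.

This proves (2). Multiply it by $p(I)$ and sum over the internal nodes. The right side telescopes, and $|\Phi|\le1$, so
$$
\sum_{J\ne\mathrm{root}}p(J)\{g_k(J)-g_k(\text{parent of }J)\}^{1/4}\le25. \tag{3}
$$

Now use primes for values at a child and no primes for its parent. If $\rho'_k>0$, then $(g_k/g'_k)^k\le\rho_k^2/\rho_k'^2$ and $\rho_k'^2\le g'_k$. Consequently
$$
\rho_k'^2-\rho_k^2\le g'_k\{1-(g_k/g'_k)^k\}\le k(g'_k-g_k).
$$
The outer inequality is trivial when $\rho'_k=0$. Subadditivity of $x^{1/4}$ and (3) bound the left side of (1) by $25\sum_kk^{1/4}$, which proves (1).

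**Step 2: Intervals that end at a split point.**

For an internal node $I=(s,u)$ with split point $m$, define
$$
\Delta_{I,t}=\begin{cases}G(t,m)-G(s,m),&s<t<m,\\ G(m,t)-G(m,u),&m<t<u.\end{cases}
$$
Let $\mathrm{Sp}(I)$ consist of the descendants of $I$ that are at least two levels below it and have $m$ as an endpoint. A member that is a right child has $m$ as its right endpoint, and a member that is a left child has $m$ as its left endpoint. Each member thus determines $I$, so the sets $\mathrm{Sp}(I)$ are disjoint. For $0<r\le1$ we claim that
$$
\sum_{t\in I^\circ\setminus\{m\}}\omega_t\Delta_{I,t}^r\le4\sum_{J\in\mathrm{Sp}(I)}p(J)\Delta(J)^r. \tag{4}
$$

Let $J_1=(s,m)$, and let $J_{k+1}$ be the right child of $J_k$, continuing until a leaf is reached. The visits in $J_k^\circ\setminus J_{k+1}^\circ$ have total weight at most $p(J_k)$. For such a visit $t$, the interval $(t,m)$ contains $J_{k+1}$, so
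$$
\Delta_{I,t}\le G(J_{k+1})-G(J_1)=\sum_{j=2}^{k+1}\Delta(J_j).
$$
Subadditivity of $x^r$ and $\sum_{k\ge j-1}p(J_k)\le4p(J_j)$ give the contribution of $t<m$ to (4). The visits $t>m$ are symmetric.

**Step 3: The influence of a split point.**

For $s<t<m$, put
$$
v_{I,t}=\mathrm{TV}\{\mu(Y_t\in\cdot\mid Y_s,Y_m),\ \mu(Y_t\in\cdot\mid Y_s)\}.
$$
For $m<t<u$, use the same definition with $Y_u$ in place of $Y_s$. We regard $v_{I,t}$ as a function of $(Y_s,Y_m,Y_u)$.

For $t<m$, Bayes' rule and the Markov property give
$$
\mathbb Ev_{I,t}=\tfrac12\sum_k\mathbb E\big|\mu(Y_m=k\mid Y_t)-\mu(Y_m=k\mid Y_s)\big|.
$$
The second probability is the conditional mean of the first given $Y_s$. Their mean squared difference is therefore the difference of their second moments. Cauchy–Schwarz with weights $\mu(Y_m=k)$ yields
$$
\mathbb Ev_{I,t}^2\le\mathbb Ev_{I,t}\le\tfrac12\Delta_{I,t}^{1/2}. \tag{5}
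$$
Time reversal gives (5) for $t>m$.

We next use the maximal coupling of Griffeath (1975) and Pitman (1976). Two chains with the same transition matrices $P_t$ and marginals $\alpha_t,\beta_t$ can be coupled so that, for every $t$, they disagree with probability $\mathrm{TV}(\alpha_t,\beta_t)$.

For completeness, here is the construction for time-dependent transitions. Let $o_t=\min(\alpha_t,\beta_t)$, so that $o_{t-1}P_t\le o_t$, with $o_{t-1}P_t$ read as zero at the initial time. If the first chain has not yet stopped and is in state $z$ at time $t$, stop it with probability
$$
\frac{(o_t-o_{t-1}P_t)(z)}{(\alpha_t-o_{t-1}P_t)(z)}.
$$
Do the same for the second chain, using $\beta_t$. By induction, the paths stopped by time $t$ have time-$t$ state distribution $o_t$ in both chains. The stopping time and stopping state thus have the same joint law in both. Couple these to be equal, and give the chains a common continuation.

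Now condition on $Y_s=i$ and $Y_u=\ell$. Given $Y_m$, the visits to the left and right of $m$ are independent. Read outward from $m$, each side is a Markov chain whose transitions do not depend on its starting state. Apply the maximal coupling independently on the two sides. The laws of $Y_{I^\circ}$ given $Y_m=k$ and given $Y_m=k'$ then have a coupling with
$$
\mathbb P(\text{disagreement at }t)\le v_{I,t}(i,k,\ell)+v_{I,t}(i,k',\ell),\qquad t\ne m. \tag{6}
$$

Define
$$
D_I=\frac{\omega_m}2+\sum_{t\in I^\circ\setminus\{m\}}\omega_tv_{I,t},\qquad
\widetilde D_I=D_I+\mathbb E(D_I\mid Y_s,Y_u),\qquad
\kappa_I=\|\widetilde D_I\|_{L_2(\mu)}.
$$
Let $R$ be a set of visits that contains $s$ and $u$ and is disjoint from $I^\circ$. Let $f$ be Lipschitz in the coordinates of $I^\circ$. Given $Y_R$, the visits in $I^\circ$ are independent of those outside it. Averaging (6) over $k'$ therefore gives
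$$
\big|\mathbb E(f\mid Y_R,Y_m)-\mathbb E(f\mid Y_R)\big|\le\widetilde D_I(Y_s,Y_m,Y_u). \tag{7}
$$
Bounding martingale increments by a coupling in this way follows Chazottes et al. (2007).

Since $D_I\le p(I)$, we have $\kappa_I\le2p(I)$. By (5),
$$
\kappa_I\le\omega_m+\sqrt2\sum_t\omega_t\Delta_{I,t}^{1/4}.
$$
Combining this with (4), the disjointness of the sets $\mathrm{Sp}(I)$, and (1) gives
$$
\sum_I\kappa_I\le1+100\sqrt2\,K^{5/4}\le143K^{5/4}. \tag{8}
$$

**Step 4: Replacing one conditional law at a time.**

Let $f$ be Lipschitz. Reveal the split points one at a time, with parents before children, and let $R$ be the set revealed so far. The quantity $\mathbb E_\nu\{\mathbb E_\mu(f\mid Y_R)\}$ is well defined because $\nu\ll\mu$. It starts at $\mathbb E_\mu f$ and ends at $\mathbb E_\nu f$.

Consider the step that reveals the split point $m$ of $I=(s,u)$. Under both $\mu$ and $\nu$, the law of $Y_m$ given $Y_R$ depends only on $(Y_s,Y_u)$. The increment in (7) has conditional mean zero under $\mu$. The change at this step is therefore at most
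$$
\sum_{i,\ell}\nu(i,\ell)\sum_k\big|\nu(k\mid i,\ell)-\mu(k\mid i,\ell)\big|\,\widetilde D_I(i,k,\ell)
=\mathbb E_\mu\big\{|r-\mathbb E_\mu(r\mid Y_s,Y_u)|\,\widetilde D_I\big\},
$$
where $r=d\nu_{\tau_m}/d\mu_{\tau_m}$. Conditional centering is an orthogonal projection, so Cauchy–Schwarz bounds this by $\kappa_I\chi(\nu_{\tau_m},\mu_{\tau_m})$.

Sum over the nodes, write $\kappa_m=\kappa_I$, and take the supremum over $f$. Lemma A(a) and (8) complete the proof. $\square$

### B.3 Proof of Theorem 2

**Step 1: The trajectory law.**

Let $N$ collect all state and transition counts. The likelihood depends on the data only through $N$. Given $N$, the data are therefore uniform over all arrays with these counts.

Condition also on all states up to visit $t$. Every admissible assignment of states at visit $t+1$ has the same number of completions, because any two such assignments differ by a relabeling of participants. So a given participant in state $i$ moves to $j$ with probability $N_t(i,j)/N_t(i)$. The conditional law of each participant's trajectory given $N$ is thus $\widehat\mu$.

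For every event $E\subset\mathcal Y$, it follows that $\widehat\mu(E)$ is the conditional expectation of the empirical frequency of $E$ given $N$. Hence $\widehat\mu\ll\mu$ almost surely, and Jensen's inequality gives
$$
\mathbb E\{\widehat\mu(E)-\mu(E)\}^2\le\mu(E)/n .
$$
A marginal on three visits has at most $K^3$ cells, so $\mathbb E\chi(\widehat\mu_{\tau_m},\mu_{\tau_m})^2\le K^3/n$. Theorem 1 and Minkowski's inequality prove (i).

**Step 2: The identified set.**

Let $p_x=\mathbb P(X=x)$, with empirical version $\widehat p_x$, and let $d_{ax}=d_\omega\{\widehat\mu_a(\cdot\mid x),\mu_a(\cdot\mid x)\}$. First change the conditional laws using Lemma A(b), and then change the stratum weights. This gives
$$
\mathrm{Haus}_\omega(\widehat\Theta,\Theta)\le\sum_{a,x}p_xd_{ax}+\sum_x|\widehat p_x-p_x|.
$$

Put $B=143K^{11/4}$, and let $n_{ax}$ be the size of cell $(a,x)$. Part (i), together with $d_{ax}\le1$ for an empty cell, gives
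$$
\mathbb Ed_{ax}^2\le2B^2\,\mathbb E\frac1{n_{ax}+1}\le\frac{2B^2}{cnp_x}. \tag{9}
$$
Since $\sum_x\sqrt{p_x}\le\sqrt S$, the expected Hausdorff distance is at most $2\sqrt2B\sqrt{S/(cn)}+\sqrt{S/n}$. This proves (ii).

**Step 3: Optimality.**

Let control trajectories always equal 1. Let treated trajectories be constantly 2 with probability $q$, and constantly 1 otherwise. Then $\Theta$ is the single point with all coordinates $(1+q)/2$. Estimating it is equivalent to estimating a Bernoulli mean, for which the minimax error has order $n^{-1/2}$. $\square$

## C Proof of Theorem 3

We use random shifts in the manner of Baker (1994) and Arora (1998), and derandomize by enumeration.

**Step 1: Reduction to a shifted dyadic tree.**

Let $H$ be the smallest integer with $N=2^H-1\ge2T/\delta$. Replace visit $t$ by $\lfloor N|\lambda_t|\rfloor$ identical copies, each with coefficient $\mathrm{sign}(\lambda_t)/N$. Repeating or deleting visits preserves the Markov property. The transport value changes by at most $T/N\le\delta/2$.

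For $\sigma\in\{0,\ldots,2^H-1\}$, place the resulting sequence at sites $\sigma+1,\sigma+2,\ldots$ within $\{1,\ldots,2N+1\}$. Fill the other sites with the constant state 1 and coefficient zero. Give all sites weight $\omega_t=1/(2N+1)$, and divide the objective by 3, so that its coefficients satisfy $|\lambda_t|\le\omega_t$.

The tree of Appendix B.2 is now the dyadic tree. A superscript $a$ marks quantities from that appendix computed for arm $a$.

**Step 2: The recursion.**

Fix an integer $L\ge2$ and an offset $o\in\{0,\ldots,L-1\}$. The *cut nodes* are the root and all nodes whose depth is congruent to $o$ modulo $L$. The *block* of a cut node $B$ consists of $B$ and its descendants above the next cut. Let $Z_B$ be the split points in the block, so $|Z_B|<2^L$. Let $\mathcal J_B$ be the next cut nodes below $B$.

For a node $J$, write $e_J$ and $e'_J$ for its pairs of endpoint states in arms 1 and 0. Set the value at a leaf to zero. Working upward, compute
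$$
V_B(e_B,e'_B)=\max\mathbb E\Big\{\sum_{t\in Z_B}\lambda_tw(Y^1_t,Y^0_t)+\sum_{J\in\mathcal J_B}V_J(e_J,e'_J)\Big\}.
$$
The maximum is over couplings of the law of $Y^1_{Z_B}$ given $e_B$ with the law of $Y^0_{Z_B}$ given $e'_B$. Composing the maximizers gives a coupling of the full trajectories, so $V_{\mathrm{root}}\le\mathrm{OT}_\lambda$.

The algorithm returns the largest $V_{\mathrm{root}}$ over all $(\sigma,o)$, multiplied by 3. Each linear program has size bounded in terms of $K$ and $L$. Its marginals are obtained from products of transition matrices computed up the tree. There are $O(N)$ programs for each of $O(N)$ shifts, with constants depending on $K$ and $L$.

**Step 3: Two bounds on the loss at a cut.**

Let $U_J(e,e')$ be the unrestricted transport value on $J^\circ$ given the endpoints. Let $W_J$ be the part of the objective on $J^\circ$. Consider the following admissible strategy in the recursion. At each cut node $B$, take an optimal coupling for $U_B(e_B,e'_B)$ and retain only its states on $Z_B$.

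For $J\in\mathcal J_B$, let $\ell_J$ be the mean of $W_J-U_J(e_J,e'_J)$ under that optimal coupling, averaged over the endpoints of $B$ generated by the strategy. Telescoping gives
$$
\mathrm{OT}_\lambda-V_{\mathrm{root}}\le\sum_{J\text{ cut},\ J\ne\mathrm{root}}\ell_J .
$$
In each of these expectations, each arm has its correct marginal law.

*First bound.* By Lemma A(c), for each $(e,e')$ there are Lipschitz functions $f_{e,e'}$ and $g_{e,e'}$ on $J^\circ$ with
$$
W_J(y,y')-U_J(e,e')\le f_{e,e'}(y)+g_{e,e'}(y'),
$$
and each has mean zero given the endpoints in its own arm. Fix $e'$ and reveal the split points within $J$. Inequality (7) and orthogonality of martingale increments give
$$
\mathbb Ef_{e_J,e'}(Y^1)^2\le\sum_{I\subseteq J}(\kappa_I^1)^2.
$$
There are at most $K^2$ values of $e'$, and $f_{e_J,e'_J}\le(\sum_{e'}f_{e_J,e'}^2)^{1/2}$. Treating $g$ in the same way,
$$
\ell_J\le K\sum_a\Big\{\sum_{I\subseteq J}(\kappa_I^a)^2\Big\}^{1/2}.
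$$

Fix an integer $k\ge1$. Since $\kappa_I^a\le2p(I)$, nodes at least $k$ levels below $J$ contribute at most $8\cdot2^{-k}p(J)^2$ to the inner sum. With $\eta=6K2^{-k/2}$, we obtain
$$
\ell_J\le K\sum_a\ \sum_{\substack{I\subseteq J\\ \mathrm{depth}(I)<\mathrm{depth}(J)+k}}\kappa_I^a\ +\ \eta\,p(J). \tag{10}
$$

*Second bound.* For $J\subseteq I\subseteq B$, let $\alpha_I^a$ be the law of $Y^a_{J^\circ}$ given that arm's endpoints of $I$. Given the endpoints of $B$, the mean of $W_J$ is at most the transport value between $\alpha_B^1$ and $\alpha_B^0$. Lemma A(b) therefore gives
$$
\ell_J\le\sum_a\mathbb E\,d_\omega(\alpha_B^a,\alpha_J^a).
$$
Apply the triangle inequality along the path from $B$ to $J$. Each step reveals one split point, so (6) and (5) yield
$$
\ell_J\le\sum_{I:\,J\subsetneq I\subseteq B}\ \sum_a\sum_{t\in J^\circ}\omega_t(\Delta^a_{I,t})^{1/2}. \tag{11}
$$

**Step 4: Averaging over the offset.**

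Put $q_I^a=\sum_{t\in I^\circ\setminus\{m\}}\omega_t(\Delta_{I,t}^a)^{1/2}$. Combine (10) and (11) using
$$
\min\Big(x+y,\sum_iz_i\Big)\le x+\sum_i\min(y,z_i),\qquad x,y,z_i\ge0.
$$
Each internal node $I$ lies in exactly one block. The next cut nodes inside $I$ have disjoint interiors and total $p$-weight at most $p(I)$. After summing over $J$, the minima therefore contribute at most
$$
\sum_I\min\{\eta p(I),\,q_I^1+q_I^0\}\le\sqrt\eta\sum_a\sum_I\{p(I)q_I^a\}^{1/2}. \tag{12}
$$

For a uniform offset $o$, each node appears in the first term of (10) at most $k/L$ times on average. By (8), those terms contribute at most $286K^{9/4}k/L$ on average.

**Step 5: Averaging over the shift.**

Fix an arm. For $J\in\mathrm{Sp}(I)$, let $j(J)=\mathrm{depth}(J)-\mathrm{depth}(I)$. Inequality (4) with $r=1/2$ gives
$$
\sum_I\{p(I)q_I\}^{1/2}\le2\sum_I\sum_{J\in\mathrm{Sp}(I)}2^{j(J)/2}p(J)\Delta(J)^{1/4}. \tag{13}
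$$

If an endpoint of $J$ is a filler site, then $G(J)=1$ and $\Delta(J)=0$. Any other node has length $2^d$ with $d<H$. Describe it by $d$, by whether it is a left or right child, and by the unshifted position $z$ of the endpoint it shares with its parent. These data determine $p(J)$ and $\Delta(J)$, independently of $\sigma$.

Such a node is present exactly when $2^{d+1}$ divides $z+\sigma$. It has $j(J)\ge i+2$ exactly when $2^{d+1+i}$ divides $z+\sigma$. For uniform $\sigma$, the number $z+\sigma$ is uniform modulo $2^H$ and lies strictly between $0$ and $2^{H+1}$. Given that the node is present, $j(J)\ge i+2$ thus has probability at most $2^{-i}$. The conditional mean of $2^{j(J)/2}$ is at most
$$
\sum_{i\ge0}2^{1-i/2}<7 .
$$
By (1), the mean of (13) is at most $350K^{5/4}$.

Combining this with Step 4, some $(\sigma,o)$ has loss at most
$$
286K^{9/4}\frac kL+700\sqrt6\,K^{7/4}2^{-k/4}.
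$$
Take $k=\lceil4\log_2L\rceil$. The loss is then $O(K^{9/4}L^{-1}\log L)$, which is at most $\delta/6$ for some $L$ depending only on $K$ and $\delta$. Undoing the scaling and rounding gives total error at most $\delta$. Only the bounds $0\le w\le1$ were used. $\square$

## D Proof of Proposition 3

Condition on the training sample. Let $m_a(x)$ be the mean of $f_a(x,\cdot)$ under $\mu_a(\cdot\mid x)$, and put $\overline U=\sum_a\mathbb Em_a(X)$. By Lemma A(a),
$$
|\widehat m_a(x)-m_a(x)|\le d_\omega\{\widehat\mu_a(\cdot\mid x),\mu_a(\cdot\mid x)\}.
$$
The potentials are feasible for every pair of laws, so $U(\lambda)\le\overline U$. The sum $\widehat m_1(x)+\widehat m_0(x)$ is the fitted transport value. Lemma A(b) therefore gives
$$
U(\lambda)\le\overline U\le U(\lambda)+2b_n. \tag{14}
$$
Conditioning on $X$ and applying Cauchy–Schwarz,
$$
|\mathbb E\widehat U-\overline U|=\Big|\sum_a\mathbb E\Big\{\Big(1-\frac{\pi_a}{\widehat\pi_a}\Big)(\widehat m_a-m_a)\Big\}\Big|\le\frac{a_nb_n}\varepsilon. \tag{15}
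$$

Each potential has oscillation at most one, and the fitted transport value lies in $[-1,1]$. The summands of $\widehat U$ are thus independent and bounded by $1+1/\varepsilon$, for every $T$. The Berry–Esseen theorem and Chebyshev's inequality for $\widehat\sigma^2$, together with (14) and (15), prove (i). The same bounds and $a_n\le1$ prove (ii).

For the first claim in (iii), apply Theorem 1 at each $x$, with the fitted law in the role of $\mu$. The second claim follows from (9), which gives $\mathbb E\sum_xp_xd_{ax}^2=O(1/n)$. $\square$

## References

Aalen, O. O. and Johansen, S. (1978). An empirical transition matrix for non-homogeneous Markov chains based on censored observations. *Scandinavian Journal of Statistics* 5.

Anderson, T. W. and Goodman, L. A. (1957). Statistical inference about Markov chains. *Annals of Mathematical Statistics* 28.

Arora, S. (1998). Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM* 45.

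Backhoff, J., Bartl, D., Beiglböck, M. and Wiesel, J. (2022). Estimating processes in adapted Wasserstein distance. *Annals of Applied Probability* 32.

Baker, B. S. (1994). Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM* 41.

Chazottes, J.-R., Collet, P., Külske, C. and Redig, F. (2007). Concentration inequalities for random fields via coupling. *Probability Theory and Related Fields* 137.

Even, M. and Josse, J. (2025). Rethinking the win ratio: a causal framework for hierarchical outcome analysis. arXiv:2501.16933.

Fay, M. P., Brittain, E. H., Shih, J. H., Follmann, D. A. and Gabriel, E. E. (2018). Causal estimands and confidence intervals associated with Wilcoxon–Mann–Whitney tests in randomized experiments. *Statistics in Medicine* 37.

Griffeath, D. (1975). A maximal coupling for Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete* 31.

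Hand, D. J. (1992). On comparing two treatments. *The American Statistician* 46.

Horn, A. (1950). On the singular values of a product of completely continuous operators. *Proceedings of the National Academy of Sciences* 36.

Ji, W., Lei, L. and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

Liu, S., Kudela, M., Gamalo, M. and Kundu, P. (2026). Doubly robust estimation and inference for longitudinal win probabilities with ordinal outcomes in observational studies. arXiv:2610.27372.

Lu, J., Ding, P. and Dasgupta, T. (2018). Treatment effects on ordinal outcomes: causal estimands and sharp bounds. *Journal of Educational and Behavioral Statistics* 43.

Lu, J., Zhang, Y. and Ding, P. (2020). Sharp bounds on the relative treatment effect for ordinal outcomes. *Biometrics* 76.

Mandel, M. and Rodan, D. (2026). Bounding causal effects for ordinal outcomes under positive dependence. arXiv:2606.15754.

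Marton, K. (1996). Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Annals of Probability* 24.

Niles-Weed, J. and Rigollet, P. (2022). Estimation of Wasserstein distances in the spiked transport model. *Bernoulli* 28.

O'Connor, K., McGoff, K. and Nobel, A. B. (2022). Optimal transport for stationary Markov chains via policy iteration. *Journal of Machine Learning Research* 23.

Ornstein, D. S. (1973). An application of ergodic theory to probability theory. *Annals of Probability* 1.

Ornstein, D. S. and Weiss, B. (1990). How sampling reveals a process. *Annals of Probability* 18.

Patel, S. S., Barnhart, H., Mao, L., Matsouaka, R. A. and Lokhnygina, Y. (2026). Win time in favor of treatment (WINFT) for hierarchical endpoints. arXiv:2608.08835.

Pitman, J. W. (1976). On coupling of Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete* 35.

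Rohde, M. D., French, B., Stewart, T. G. and Harrell, F. E. (2024). Bayesian transition models for ordinal longitudinal outcomes. *Statistics in Medicine* 43.

Sommerfeld, M. and Munk, A. (2018). Inference for empirical Wasserstein distances on finite spaces. *Journal of the Royal Statistical Society, Series B* 80.
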